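# Match the compliers, skip the index: a short proof of identification with semi-IVs under monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruneel-Zupanc (2023) shows that two exogenous variables, each excluded from only one potential outcome (semi-IVs), identify local average and marginal treatment effects (LATE and MTE) of a binary treatment. The result requires monotone selection and finite means, and it covers the propensity scores that can be reached with either semi-IV held fixed. The original proof rests on a latent index representation of selection. This paper proves the theorem without that representation, using two one-line identities, a subtraction, and a limit. The MTE is obtained at almost every margin in the interior of this range of scores, and at every such margin if the marginal treatment responses are continuous.

**Keywords:** semi-instrumental variable, monotonicity, compliers, local average treatment effect, marginal treatment effect.

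## 1 Introduction

An instrumental variable (IV) must be excluded from both potential outcomes, and such variables are rare. Bruneel-Zupanc (2023), henceforth BZ, shows that the exclusion can be shared between two *semi-IVs*: a variable $Z_0$ excluded from the treated outcome $Y_1$, and a variable $Z_1$ excluded from the untreated outcome $Y_0$. Suppose that they are exogenous, that selection is monotone, and that the outcomes have finite means. Then the LATE and MTE at $Z=(z_0,z_1)$ are identified over the propensity scores that are attainable both at $Z_0=z_0$ and at $Z_1=z_1$.

The proof in BZ first replaces monotonicity by a threshold rule with a latent resistance to treatment, $V$. It then makes $V$ uniform and transfers the independence assumptions to it. Only then does it write observed means as integrals over $V$. The existence of $V$ and the transfer of the assumptions are the technical part, and they are taken over from the theorem of Vytlacil (2002) for IVs. Are these steps needed? This paper shows that they are not.

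To see why, take the sector choice example of BZ. Fix a labor market, and ask what its average earnings would be if its workers chose sectors as they do when the manufacturing share is $p$. Monotonicity makes the question well posed, because two nested groups of the same size are the same group. Exclusion answers it. The earnings generated in manufacturing can be read from any market with share $p$ and the same manufacturing characteristics. Those generated elsewhere can be read from any market with share $p$ and the same nonmanufacturing characteristics. The sum is a function of $p$ whose chord slopes are the LATEs and whose derivative is the MTE.

The formal proof needs nothing beyond this. For the LATE it uses only elementary properties of expectations. For the MTE it adds Lebesgue's differentiation theorems. It also shows that the parameters are those of BZ, whichever $V$ is used to define them.

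**Related Literature.** The theorem and its formulas are due to BZ, as is the idea of treating the two outcomes separately and aligning compliers through the propensity score. The closest earlier argument is BZ's online appendix on the LATE, which works with potential treatments and contains the exclusion step in equation (2) below. It covers the case in which the target environment is an endpoint of the shift. It also uses the fact that equal scores imply equal choices, which BZ derives from the threshold rule.

The tools come from the IV literature. Equation (1) is the complier count of Imbens and Angrist (1994), applied also when the first stage is zero. Identifying each potential outcome separately goes back to Imbens and Rubin (1997) and Abadie (2002), and at the margin to Carneiro and Lee (2009). Marginal effects appear as limits of LATEs in Heckman and Vytlacil (1999) and Angrist, Graddy and Imbens (2000). Goff (2024, Appendix E.1) combines these last two steps for fully excluded instruments. My contribution is to show that these tools suffice for the semi-IV theorem, with no representation of selection.

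**Outline.** Section 2 gives the model and the two identities. Section 3 states and proves the theorem. Two appendices, neither used in that proof, construct $V$ and treat the pooled LATE of a discrete treatment under additive random utility.

## 2 Framework

### 2.1 The semi-IV model

**Outcomes and treatment.** Everything is conditional on a value of the covariates, which I suppress. The semi-IVs $Z=(Z_0,Z_1)$ take values in $\mathcal Z$, and each may be a vector. An individual has potential outcomes $Y_0,Y_1$ and potential treatments $D(w)\in\{0,1\}$ for $w\in\mathcal Z$. We observe $Z$, $D=D(Z)$ and $Y=Y_D$.

Call a value $z\in\mathcal Z$ an *environment*, and write $\mathbb E_z$ for expectation given $Z=z$. The propensity score is $P(z)=\mathbb E_z[D]$. As in BZ, formulas are evaluated at individual points $z$, so one version of the conditional laws is fixed and the assumptions are read as holding in every environment. In particular, $\mathbb E_z|Y_d|<\infty$.

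**Assumption 1 (Exogeneity and partial exclusion).** *For every $w\in\mathcal Z$ and every $d$:*

*(i) the law of $D(w)$ given $Z=z$ does not depend on $z$;*

*(ii) the law of $(Y_d,D(w))$ given $Z=z$ depends on $z$ only through $z_d$.*

**Assumption 2 (Monotonicity).** *For every $w,w'\in\mathcal Z$, the difference $D(w')-D(w)$ is either nonnegative for everyone or nonpositive for everyone.*

These are Assumptions A1.1 and 2 of BZ.

**Attainable scores.** Let $\mathcal P=\{P(w):w\in\mathcal Z\}$, and let
$$
\mathcal P_d(z_d)=\{P(w): w\in\mathcal Z,\ w_d=z_d\}
$$
be the scores attainable with $Z_d$ held at $z_d$. Write $\mathcal S_d(z_d)$ for the interior of the closure of $\mathcal P_d(z_d)$. It contains the interior of the support of $P(Z)$ given $Z_d=z_d$, which is the region considered by BZ. The relevance and continuity conditions of BZ serve only to make these sets large, so I do not impose them separately.

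### 2.2 Two properties of the model

**Monotonicity matches the compliers.** By Assumption 1(i), $\mathbb E_z[D(w)]=\mathbb E_w[D(w)]=P(w)$. By Assumption 2, $D(w')-D(w)$ has constant sign. Hence, in every environment $z$,
$$
\mathbb E_z\,|D(w')-D(w)|=|P(w')-P(w)|. \tag{1}
$$
Equal scores therefore give almost surely equal choices, and we may write $D_p$ for $D(w)$, where $w$ is any point with score $p$. If $p<p'$, then $D_{p'}-D_p$ has constant sign and mean $p'-p>0$. It is thus the indicator of an event $C(p,p')$ of probability $p'-p$, the *compliers*.

**Exclusion changes the environment.** If $w_d=z_d$ and $P(w)=p$, then
$$
\mathbb E_w\big[Y\,\mathbf 1\{D=d\}\big]
=\mathbb E_w\big[Y_d\,\mathbf 1\{D_p=d\}\big]
=\mathbb E_z\big[Y_d\,\mathbf 1\{D_p=d\}\big]. \tag{2}
$$
The first equality holds because $D=D(w)=D_p$ almost surely in environment $w$. The second is Assumption 1(ii). Since the right side does not involve $w$, all such $w$ give the same observable number,
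$$
G_d(p,z_d)=\mathbb E\big[Y\,\mathbf 1\{D=d\}\mid P(Z)=p,\ Z_d=z_d\big].
$$

## 3 Identification

### 3.1 Definition of the treatment parameters

**Local average responses and effects.** For $p<p'$ in $\mathcal P$, set
$$
\mathrm{LATR}_d(p,p',z)=\mathbb E_z[Y_d\mid C(p,p')],
\qquad
\mathrm{LATE}=\mathrm{LATR}_1-\mathrm{LATR}_0 .
$$
The score $P(z)$ of the target environment need not equal $p$ or $p'$.

**Marginal responses and effects.** For $v$ in the interior of the closure of $\mathcal P$, set
$$
m_d(v,z)=\lim \mathrm{LATR}_d(p,p',z),
\qquad
\mathrm{MTE}=m_1-m_0,
$$
where the limit is over $p\le v\le p'$ in $\mathcal P$ with $0<p'-p\to0$.

This limit exists for almost every such $v$. Indeed, the LATRs are the chord slopes of
$$
p\mapsto\mathbb E_z[Y_d^+D_p]-\mathbb E_z[Y_d^-D_p].
$$
Each term is bounded and nondecreasing on $\mathcal P$, so it extends to a nondecreasing function on $[0,1]$. Such functions are differentiable almost everywhere (Folland, 1999, Theorem 3.23).

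**Definitions through a latent resistance.** BZ defines the parameters through a *resistance variable*. This is a variable $V$ that, in every environment, is uniform on $(0,1)$ and satisfies $D(w)=\mathbf 1\{V\le P(w)\}$ almost surely for each $w$. Part (c) below shows that the definitions agree.

### 3.2 Identification of the LATE and MTE

**Theorem (Bruneel-Zupanc, 2023).** *Let the potential outcomes have finite conditional means, let Assumptions 1 and 2 hold, and fix $z\in\mathcal Z$.*

*(a) For all $p<p'$ in $\mathcal P_d(z_d)$,*
$$
\mathrm{LATR}_d(p,p',z)=(2d-1)\,\frac{G_d(p',z_d)-G_d(p,z_d)}{p'-p}. \tag{3}
$$
*Hence $\mathrm{LATE}(p,p',z)$ is identified for all $p<p'$ in $\mathcal P_0(z_0)\cap\mathcal P_1(z_1)$.*

*(b) At every $v\in\mathcal S_d(z_d)$ where $m_d(v,z)$ exists, and so at almost every $v\in\mathcal S_d(z_d)$,*
$$
m_d(v,z)=(2d-1)\,\frac{\partial G_d}{\partial p}(v,z_d). \tag{4}
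$$
*Hence $\mathrm{MTE}(v,z)$ is identified at every $v\in\mathcal S_0(z_0)\cap\mathcal S_1(z_1)$ where both responses exist.*

*(c) For any resistance variable $V$,*
$$
\mathrm{LATR}_d(p,p',z)=\mathbb E[Y_d\mid p\le V<p',Z=z],
\qquad
m_d(v,z)=\mathbb E[Y_d\mid V=v,Z=z].
$$
*The first equality holds for all $p<p'$ in $\mathcal P$. The second holds at almost every $v\in\mathcal S_d(z_d)$, including every such $v$ at which its right side is continuous. Both remain true with $Z_d=z_d$ in place of $Z=z$.*

The derivative in (4) is the limit of chord slopes over $p\le v\le p'$ in $\mathcal P_d(z_d)$. It is the ordinary derivative when $\mathcal P_d(z_d)$ contains a neighborhood of $v$.

*Proof.* (a) Write (2) at $p'$ and at $p$, and subtract:
$$
(2d-1)\big[G_d(p',z_d)-G_d(p,z_d)\big]
=\mathbb E_z\big[Y_d(D_{p'}-D_p)\big]
=(p'-p)\,\mathrm{LATR}_d(p,p',z).
$$

(b) Let $[p,p']$ shrink to $v$ in (3). This is possible because $\mathcal P_d(z_d)$ is dense near $v$.

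(c) Up to a null set, $C(p,p')=\{p\le V<p'\}$. Therefore
$$
\mathbb E_z\big[Y_d(D_{p'}-D_p)\big]
=\mathbb E\big[Y_d\mathbf 1\{p\le V<p'\}\mid Z=z\big]
=\int_p^{p'}\mathbb E[Y_d\mid V=t,Z=z]\,dt .
$$
Dividing by $p'-p$ gives the first equality. The second follows because the averages of an integrable function over intervals shrinking to $v$ converge to its value at $v$, both at continuity points and almost everywhere (Folland, 1999, Theorem 3.21). Finally, by Assumption 1(ii), the left side of the display depends on $z$ only through $z_d$. Averaging over $Z_{1-d}$ therefore gives the same display conditional on $Z_d=z_d$. ∎

**Discussion.** The theorem contains the LATE and MTE results of Section 3 of BZ. Part (a) is the identification from four points, two for each potential outcome. Parts (b) and (c) give the derivative formulas, and integrating them gives BZ's LATE over any interval contained in $\mathcal S_0(z_0)\cap\mathcal S_1(z_1)$. BZ states (4) at every interior $v$ without a continuity condition. Since a conditional mean given $V=v$ is defined only up to a null set, part (c) is the precise form of that statement.

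**Comparison with the original proof.** Equation (1) replaces the construction of $V$, its normalization, and the passage from independence for each single $D(w)$ to independence for $V$. Equation (2) evaluates all four observed means in the same target environment. As a result, the direct effects of the semi-IVs, which BZ's appendix on the LATE has to identify and then cancel, never appear.

If the threshold rule and the independence conditions on $V$ are taken as primitives, BZ's remaining calculation is also short. The saving is in the deduction from Assumptions 1 and 2, which here calls on no earlier representation or identification theorem.

### 3.3 Other treatment effects

**Distributions.** Assumption 1 still holds when $Y_d$ is replaced by $\mathbf 1\{Y_d\le y\}$. Under the support condition of part (a), equation (3) therefore identifies the distribution of each potential outcome among compliers.

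**Direct effects of the semi-IVs.** Suppose $P(z)=P(z')=p\in(0,1)$. By (1), $D=D_p$ almost surely in both environments, so
$$
\mathbb E_{z'}[Y\mid D=d]-\mathbb E_z[Y\mid D=d]
=\mathbb E_{z'}[Y_d\mid D_p=d]-\mathbb E_z[Y_d\mid D_p=d].
$$
The right side holds the selected group fixed and, by Assumption 1(ii), depends on the environments only through $z_d$ and $z_d'$. This is BZ's average direct effect. As BZ notes, a causal reading also requires $Z_d$ to be exogenous for $Y_d$.

## 4 Conclusion

Identification with semi-IVs rests on two facts. Under exogeneity and monotonicity, the propensity score determines who is treated. Under partial exclusion, the included semi-IV determines the mean outcome of that group. The LATE follows by subtraction and the MTE by a limit, over the scores that both semi-IVs can reach. The latent resistance remains useful for interpretation and estimation, but it does not have to be constructed to prove identification.

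# Supplementary appendices

## A Vytlacil (2002) with semi-IVs

The proof above does not need a resistance variable to exist. For completeness, this appendix verifies BZ's assertion that one does. The result adapts Vytlacil (2002) to partial exclusion.

**Proposition A.** *Let Assumptions 1 and 2 hold, and adjoin a uniform variable $U$ independent of everything else. Then there is a resistance variable $V$ such that the law of $(Y_d,V)$ given $Z=z$ depends on $z$ only through $z_d$.*

*Proof.* Choose $w_1,w_2,\dots$ whose scores are dense in $\mathcal P$, allowing repetitions. Put
$$
A_n=\{D(w_n)=1\},\qquad R=\sum_{n\ge1}2^{-n}\big(1-D(w_n)\big).
$$
The sets $A_n$ are totally ordered by inclusion, so they form a class closed under intersection. So do the sets $\{Y_d\in B\}\cap A$, where $B$ is Borel and $A$ is some $A_n$ or the whole space. Probabilities that agree on such a class agree on the $\sigma$-field it generates. By Assumption 1, $R$ therefore has the same distribution function $F$ in every environment, and the law of $(Y_d,R)$ depends only on $z_d$.

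Set
$$
V=(1-U)\,F(R-)+U\,F(R).
$$
The law of $(Y_d,V)$ again depends only on $z_d$. Moreover, for any $R$ with distribution function $F$ and any independent uniform $U$, this variable is uniform (Rüschendorf, 2009, Proposition 2.1).

Take individuals $i\in A_n$ and $j\notin A_n$. Any $A_k$ containing $j$ must contain $A_n$, and hence $i$. So $R_i<R_j$, which gives $V_i\le F(R_i)\le F(R_j-)\le V_j$. Thus $\{V<c\}\subseteq A_n\subseteq\{V\le c\}$ for some $c\in[0,1]$, and taking probabilities gives $c=P(w_n)$.

For arbitrary $w$, equation (1) and the uniformity of $V$ now give
$$
\mathbb E_z\big|D(w)-\mathbf 1\{V\le P(w)\}\big|\le 2\inf_n|P(w)-P(w_n)|=0. \qquad\blacksquare
$$

## B Discrete treatment

**The model.** Let $D\in\{0,\dots,J-1\}$ and $Z=(Z_0,\dots,Z_{J-1})$. Keep Assumption 1 and finite means. Following BZ, replace Assumption 2 by additive random utility: $D(w)$ maximizes $u_j(w_j)+\varepsilon_j$ over $j$, with ties going to the lowest index. Let $\mathbf P(w)=(P_j(w))_j$ be the vector of choice probabilities.

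**Proposition B.** *In this model:*

*(a) If $\mathbf P(w)=\mathbf P(w')$, then $D(w)=D(w')$ almost surely in every environment.*

*(b) Let $z,z'\in\mathcal Z$ differ only in coordinate $d$, with $P_d(z')>P_d(z)$. Suppose some $\tilde z\in\mathcal Z$ has $\tilde z_d=z_d'$ and $\mathbf P(\tilde z)=\mathbf P(z)$. Then the pooled LATE is identified by*
$$
\mathbb E_{z'}\big[Y_d-Y_{D(z)}\mid D(z')\ne D(z)\big]
=\frac{\mathbb E_{z'}[Y]-\mathbb E_{\tilde z}[Y\mathbf 1\{D=d\}]-\mathbb E_z[Y\mathbf 1\{D\ne d\}]}{P_d(z')-P_d(z)} .
$$

Both statements are in BZ, where (a) is argued graphically for $J=3$. The proof below works for every $J$. Its first step is the standard revealed preference argument, used for example by Shi, Shum and Song (2018) and Lee and Salanié (2020).

*Proof.* (a) Let $\delta_j=u_j(w_j')-u_j(w_j)$. If an individual chooses $j$ at $w$ and $k\ne j$ at $w'$, then
$$
u_j(w_j)+\varepsilon_j\ge u_k(w_k)+\varepsilon_k,
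\qquad
u_k(w'_k)+\varepsilon_k\ge u_j(w'_j)+\varepsilon_j .
$$
The tie-breaking rule makes one of these strict, so adding them gives $\delta_k>\delta_j$. Thus $\delta_{D(w')}-\delta_{D(w)}$ is positive for switchers and zero for everyone else. By Assumption 1(i), its mean in every environment is $\sum_j\delta_j\big(P_j(w')-P_j(w)\big)=0$. Hence almost nobody switches.

(b) By (a), equation (2) holds with the vector of scores in place of $p$. Apply it with target environment $z'$, taking $w=\tilde z$ for alternative $d$ and $w=z$ for each other alternative. Summing gives
$$
\mathbb E_{z'}[Y_{D(z)}]=\mathbb E_{\tilde z}[Y\mathbf 1\{D=d\}]+\mathbb E_z[Y\mathbf 1\{D\ne d\}].
$$
The numerator in (b) is therefore $\mathbb E_{z'}[Y_{D(z')}-Y_{D(z)}]$.

For the pair $(z,z')$, we have $\delta_k=0$ for all $k\neq d$. Some individuals move into $d$, so $\delta_d>0$. Every switcher then moves into $d$, and the denominator is the probability of switching. ∎

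BZ also identifies margin-specific MTEs for discrete treatments, using a comparable compliers property. I do not revisit that extension.
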